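# Near-optimal diagonal preconditioning in hindsight for primal-dual algorithms with a separable primal term

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound of the diagonally preconditioned primal-dual algorithm depends on the preconditioner, and the best choice depends on the unknown solution. We show that the best bound can nevertheless be attained, up to polylogarithmic factors, when the primal function is separable. Our algorithm is randomized and uses only diagonal resolvents and products with the linear operator and its adjoint. If the dual domain is a box or a product of balls, it matches the $O(1/N)$ objective bound of every admissible pair of diagonal preconditioners at once. For an arbitrary dual function and a given dual preconditioner, it matches the bound of the best primal preconditioner. For smooth losses the same holds with rate $O(1/N^2)$. Apart from the optimal constant, the dimensions, an additive tolerance and crude bounds on the operator and the solution enter only through logarithms.

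## 1. Introduction

Consider the saddle-point problem

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y)=\langle Kx,y\rangle+G(x)-F^*(y), \tag{1}$$

with primal objective $P(x)=G(x)+F(Kx)$. Pock and Chambolle [18] replaced the scalar steps of the algorithm in [6] by positive diagonal matrices $\mathrm T=\operatorname{diag}(\tau_j)$ and $\Sigma=\operatorname{diag}(\sigma_i)$:

$$\begin{cases}x^{k+1}=(I+\mathrm T\partial G)^{-1}(x^k-\mathrm TK^Ty^k)\\ y^{k+1}=(I+\Sigma\partial F^*)^{-1}(y^k+\Sigma K(2x^{k+1}-x^k)).\end{cases} \tag{2}$$

Call $(\mathrm T,\Sigma)$ *admissible* if $\|\Sigma^{1/2}K\mathrm T^{1/2}\|\le1$. For an admissible pair and a start at the origin, the averages of $N$ iterates satisfy [7]

$$\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le\frac1N\left(\|x\|_{\mathrm T^{-1}}^2+\|y\|_{\Sigma^{-1}}^2\right)\quad\text{for all }x,y. \tag{3}$$

In [18], admissible pairs are built from row and column sums of powers of $|K_{ij}|$. This scaling is now part of large-scale linear programming solvers [2]. It leaves open which admissible pair one should use.

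Suppose that the dual domain is $[-1,1]^m$, as it is for graph cuts and anisotropic TV-$L^1$ denoising. Taking the supremum over $y$ in (3) and choosing the best pair gives

$$P(\bar x)-P(x)\le\frac{\Gamma(x)}N,\qquad \Gamma(x)=\inf_{(\mathrm T,\Sigma)\text{ admissible}}\Big(\|x\|^2_{\mathrm T^{-1}}+\sum_i\frac1{\sigma_i}\Big). \tag{4}$$

This is only a benchmark. Finding the best pair is a semidefinite program whose data include the solution $x$ that we are looking for. Any pair chosen from $K$ alone can miss (4) by a factor $\sqrt n$ (Section 2.3).

We prove that the benchmark can be reached without knowing $x$. Let $G$ be separable, let $R\ge\max(1,\|K\|)$, and let $L$ be of order $\log(mnNR/\epsilon)$. With $O(NL^5)$ operator products and resolvent evaluations, our algorithm finds a point $\bar x$ such that, with probability at least $1-\epsilon$,

$$P(\bar x)-P(x)\le\frac{160L^2\,\Gamma(x)}N+\epsilon\qquad\text{for all }\|x\|_\infty\le R.$$

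It never reads an entry of $K$. By Grothendieck's inequality, $\Gamma(x)$ is within an absolute constant of $\max\{\|Kz\|_1:|z|\le|x|\}$. One run therefore has a nearly dimension-free $O(1/N)$ rate in every absolute norm on the primal space simultaneously. We prove similar statements for unbounded dual domains and for smooth $F$. There $\Sigma$ is given and we compete with the best $\mathrm T$.

Optimal diagonal preconditioning has mostly been studied for linear systems [13, 19], where the aim is a small condition number. For smooth strongly convex minimization, multidimensional backtracking [16] competes with the best diagonal preconditioner up to a factor of order $\sqrt n$. Online scaling [11] removes this factor asymptotically. AdaGrad [9] and its descendants [10, 15] adapt to a diagonal metric, but their bounds use the side lengths of a known box in place of the coordinates of the solution. Area convexity [21, 14] gives an $O(1/N)$ rate for games between a simplex and a box, using the entries of $K$ and the constant $\|K\|_{1\to1}$. We know of no earlier method that attains (4) up to polylogarithmic factors.

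Several ingredients are borrowed:

- The primal step is optimistic dual averaging [20], with coordinate weights as in [9] and a piecewise quadratic version of the hyperbolic entropy [12].
- Dual weights that grow with the movement of the iterates come from [10].
- Acceleration is obtained as in [22].
- Trace inequalities of Lieb–Thirring type were used for positive semidefinite programs in [1].

These tools do not suffice, because an online learner cannot in general adapt both to an unknown comparator and to unknown gradient sizes [8]. The new ingredient is a *calibration* step. It detects unstable directions with random probes and treats them as fictitious moves of the dual variable. The resulting decrease of the dual steps is paid for by a negative term in the primal estimate.

Section 1.1 fixes the notation. Section 2 presents the algorithm, proves the error bounds and constructs the calibration. Section 3 gives applications, and Section 4 lists what remains open.

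### 1.1. Preliminaries

The functions $G$ and $F^*$ are proper, convex and lower semicontinuous, and $G(x)=\sum_jG_j(x_j)$. After a translation we start at $x=0$, and we assume $G(0)<\infty$. We work in exact arithmetic. Unmarked norms are Euclidean or spectral, and $\|x\|_D^2=\langle Dx,x\rangle$. We distinguish three cases.

**(A)** The dual variable consists of blocks $y_i$, and $\|y_i\|\le1$ on $\operatorname{dom}F^*$ for every $i$. The matrix $\Sigma$ has one entry $\sigma_i$ per block, and $\Gamma$ is defined by (4).

**(B)** The function $F^*$ is arbitrary.

**(C)** The function $F$ has a 1-Lipschitz gradient, which we can evaluate.

Every separable $F^*$ with bounded domain falls under (A) after centering and scaling the rows. In (B) and (C), a given dual preconditioner is absorbed into $K$ and $F$, and the benchmark is

$$\Lambda(x)=\inf\left\{\|x\|^2_{\mathrm T^{-1}}:\ \mathrm T\text{ positive diagonal},\ \|K\mathrm T^{1/2}\|\le1\right\}.$$

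The algorithm receives $N\ge1$, $\epsilon\in(0,1/2]$ and $R\ge\max(1,\|K\|)$. We compare only with points of $[-R,R]^n$, so we add the indicator of this box to $G$. This merely clips the resolvent. Put

$$L=2\lceil c_0\log_2(mnNR/\epsilon)\rceil,\qquad\delta=2^{-L/2},\qquad\beta=\frac1{256L},\qquad M=2^{14}L.$$

Here $c_0$ is a large absolute constant. It is chosen so that $\delta$, multiplied by any of the finitely many fixed polynomials in $L,m,n,N,R$ that occur below, is at most $\epsilon$.

Let $\xi$ be the odd continuous function with slope $\delta2^a$ on $(a,a+1)$ for $a=0,1,\dots$. Then $\xi(a)=\delta(2^a-1)$ and $\xi(L)\ge R$. Set $\psi(r)=\int_0^r\xi$ and $\varphi=\psi^*$, so that $\varphi'=\xi^{-1}$. With $u(r)=\delta2^{\lfloor|r|\rfloor}$, direct computation gives

$$|\xi(r)|\le2u(r),\qquad\psi(|r|+1)\le6u(r),\qquad0\le\varphi(x)\le L|x|\ \text{ for }|x|\le R. \tag{5}$$

For integers $a\ge0$ we also have

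$$|r|\ge a-1\quad\Longrightarrow\quad\varphi(\xi(r))+\delta\ge\delta2^a/4. \tag{6}$$

This is trivial for $a\le2$. For $a\ge3$, restrict the integral $\varphi(\xi(r))=\int_0^{|r|}s\,\xi'(s)\,ds$ to $[a-2,a-1]$.

## 2. Self-preconditioning primal-dual algorithm

Given $q\in\mathbb R^n$, $\alpha>0$ and weights $h_j>0$, define the *trial point* $x(h)$ by

$$x_j(h)=\arg\min_s\ \alpha G_j(s)+h_j\varphi(s)-q_js,\qquad r_j(h)=\varphi'(x_j(h)). \tag{7}$$

Note that $|r_j|\le L$. On $[-\xi(L),\xi(L)]$ the function $\varphi$ has $2L$ quadratic pieces. Replacing $\varphi$ by one of them turns (7) into an ordinary resolvent, and a candidate that lies in its own piece is the minimizer. Thus $x(h)$ costs at most $2L$ diagonal resolvents of $G$.

The algorithm keeps a vector $p$, primal weights $h_j$ and dual weights $w_i$. They define the current preconditioners

$$\tau_j=u(r_j)/h_j,\qquad\sigma_i=1/w_i. \tag{8}$$

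Initially $p=0$ and $h_j=\delta$. In case (A) we start with $w_i=\delta$. In cases (B) and (C) we keep $w_i=1$ throughout.

In (A) and (B), let $y^0=0$, $\omega_0=0$, $\alpha_k=1$ and $N'=N$. In (C), let $y^0=\nabla F(0)$, $\omega_0=\delta$, $\alpha_k=\sqrt{\omega_{k-1}}$ and $N'=N+L$. In all cases $\omega_k=\omega_{k-1}+\alpha_k$ and $\bar x^0=0$. For $k=1,\dots,N'$ we perform three steps.

1. **Primal step.** Put $q=p-\alpha_kK^Ty^{k-1}$ and $\alpha=\alpha_k$ in (7). Run the calibration, which may increase $h$ and $w$. Set
$$x^k=x(h),\qquad r=r(h),\qquad\bar x^k=(\omega_{k-1}\bar x^{k-1}+\alpha_kx^k)/\omega_k,$$
and define $\mathrm T_k,\Sigma_k$ by (8).

2. **Dual step.** In (A) and (B), set $y^k=(I+\Sigma_k\partial F^*)^{-1}(y^{k-1}+\Sigma_kKx^k)$. In (C), set $y^k=\nabla F(K\bar x^k)$.

3. **Correction.** Let $e^k=\alpha_k(y^k-y^{k-1})$ and $d=-K^Te^k$. Set $p_j\leftarrow h_jr_j+d_j$, and then $h_j\leftarrow\max(h_j,|d_j|)$. In (A), also set $w_i\leftarrow w_i(1+\|e_i^k\|^2/12)$.

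The output is $\bar x=\bar x^{N'}$, and in (B) also the mean $\bar y$ of $y^1,\dots,y^N$. For a quadratic $\varphi$ and constant weights, cases (A) and (B) would reduce to (2) with the roles of $x$ and $y$ exchanged.

A calibration that changes $(h,w)$ to $(h^+,w^+)\ge(h,w)$ is called *valid* if there are a number $\rho\ge0$ and a finite list of *probes* $\eta\in\mathbb R^m$ with the following properties.

- **(V1)** The resulting preconditioners satisfy $\|\Sigma^{1/2}K\mathrm T^{1/2}\|^2\le1/32$.
- **(V2)** For every $j$, $(h_j^+)^2-h_j^2\le3M\sum_\eta(K^T\eta)_j^2$.
- **(V3)** $\sum_j(h_j^+-h_j)\big(\varphi(x_j(h^+))+\delta\big)\ge3\rho$.
- **(V4)** In (A), $\sum_i(w_i^+-w_i)\le\rho$, and $\sum_\eta\|\eta_i\|^2\le\log_2(w_i^+/w_i)$ for every $i$. In (B) and (C), $\sum_\eta\|\eta\|^2\le\rho$.

We first show that these properties give the desired rates, and then show how to enforce them.

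### 2.1. Convergence of the algorithm

In this subsection all calibrations are assumed valid. We write $h,w$ for the weights at the end of the run, $\bar\rho$ for the sum of all the numbers $\rho$, and

$$H(x)=\sum_jh_j(\varphi(x_j)+\delta),\qquad E=\sum_k\|e^k\|^2_{\Sigma_k^{-1}}.$$

**Lemma 1.** *For every $x\in\operatorname{dom}G$,*

$$\sum_k\alpha_k\big(\mathcal L(x^k,y^k)-\mathcal L(x,y^k)\big)\le H(x)-3\bar\rho+E/4. \tag{9}$$

*Proof.* Fix a coordinate and drop its index. Let $p^k,h^k$ be the values after iteration $k$, and put

$$\Omega^k=h^k\psi(p^k/h^k)=\max_s\big(p^ks-h^k\varphi(s)\big).$$

Let $h^+$ be the weight after the calibration of iteration $k$. Then $p^k=h^+r+d$, $x^k=\xi(r)$ and $\tau=u(r)/h^+$. We claim that

$$\Omega^k\le h^+\psi(r)+x^kd+8\tau d^2. \tag{10}$$

If $|d|\le h^+$, then $h^k=h^+$. The claim follows from Taylor's formula, since $\psi''\le2u(r)$ almost everywhere on $[r-1,r+1]$. If $|d|>h^+$, then $h^k=|d|$ and $|p^k/h^k|\le|r|+1$. By (5),

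$$\Omega^k\le6u(r)|d|\le x^kd+8u(r)|d|\le x^kd+8\tau d^2,$$

and (10) follows because $\psi\ge0$.

Now $h^+\psi(r)+x^kd=p^kx^k-h^+\varphi(x^k)$, while $\Omega^{k-1}\ge p^{k-1}x^k-h^{k-1}\varphi(x^k)$. Hence

$$\Omega^k-\Omega^{k-1}\le(p^k-p^{k-1})x^k-(h^+-h^{k-1})\varphi(x^k)+8\tau d^2.$$

Sum over $k$, using $\Omega^0=0$, $p^0=0$ and $\Omega^{N'}\ge p^{N'}x-h\varphi(x)$. The increments $h^+-h^{k-1}$ add up to at most $h$. Summing also over the coordinates and using (V3), we obtain

$$\sum_k\langle p^k-p^{k-1},x-x^k\rangle\le H(x)-3\bar\rho+8\sum_k\|K^Te^k\|_{\mathrm T_k}^2.$$

By (V1), the last term is at most $E/4$. The optimality condition of (7) gives

$$p^{k-1}-p^k\in\alpha_k\big(\partial G(x^k)+K^Ty^k\big).$$

By convexity, the left side therefore dominates that of (9). □

The next lemma brings in the competing preconditioner. It appears only in the analysis.

**Lemma 2.** *Let $\|x\|_\infty\le R$ and $\delta'=n\delta(LR+\delta)$. In case (A), with $s=\sum_iw_i$,*

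$$H(x)\le\delta'+\Big(\tfrac L2\Gamma(x)+\delta R\sqrt{mn}\Big)\sqrt{3M\log_2(s/\delta)}. \tag{11}$$

*In cases (B) and (C),*

$$H(x)\le\delta'+\Big(L\sqrt{\Lambda(x)}+\delta R\sqrt n\Big)\sqrt{3M(E+\bar\rho)}. \tag{12}$$

*Proof.* Let $\mathcal V$ be the list of all vectors $e^k$ and $\sqrt{3M}\,\eta$ of the run. By (V2) and Step 3,

$$h_j\le\delta+\Big(\sum_{e\in\mathcal V}(K^Te)_j^2\Big)^{1/2}.$$

Any admissible pair satisfies $\|K^Te\|_{\mathrm T}\le\|e\|_{\Sigma^{-1}}$. Thus (5) and the Cauchy–Schwarz inequality give

$$H(x)\le\delta'+L\|x\|_{\mathrm T^{-1}}\Big(\sum_{\mathcal V}\|e\|^2_{\Sigma^{-1}}\Big)^{1/2}+\delta R\sqrt n\Big(\sum_{\mathcal V}\|e\|^2\Big)^{1/2}.$$

In (B) and (C), property (V4) gives $\sum_{\mathcal V}\|e\|^2\le3M(E+\bar\rho)$. Take $\Sigma=I$ and the infimum over $\mathrm T$ to get (12).

In (A) we have $\|e_i^k\|\le2$, and $t\le\log_2(1+t)$ on $[0,1]$. Step 3 and (V4) therefore give, for every block,

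$$\sum_{\mathcal V}\|e_i\|^2\le3M\log_2(w_i/\delta)\le3M\log_2(s/\delta).$$

Use $2\|x\|_{\mathrm T^{-1}}(\sum_i\sigma_i^{-1})^{1/2}\le\|x\|^2_{\mathrm T^{-1}}+\sum_i\sigma_i^{-1}$ and take the infimum over admissible pairs to get (11). □

**Theorem 1.** *Under the assumptions of Section 1.1, suppose that all calibrations are valid. Then the following bounds hold for all $x\in\operatorname{dom}G$ with $\|x\|_\infty\le R$ and all $y$.*

*In case (A),*
$$P(\bar x)-P(x)\le\frac{160L^2\,\Gamma(x)}N+\epsilon. \tag{13}$$

*In case (B),*
$$\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le\frac{10^5L^3\Lambda(x)+\frac12\|y\|^2}N+\epsilon. \tag{14}$$

*In case (C),*
$$P(\bar x)-P(x)\le\frac{10^6L^3\Lambda(x)}{N^2}+\epsilon\big(1+|P(0)-P(x)|\big). \tag{15}$$

*Proof.* In (A) and (B), the optimality condition of the dual step gives, for $y\in\operatorname{dom}F^*$,

$$\mathcal L(x^k,y)-\mathcal L(x^k,y^k)\le\tfrac12\|y-y^{k-1}\|^2_{\Sigma_k^{-1}}-\tfrac12\|y-y^k\|^2_{\Sigma_k^{-1}}-\tfrac12\|e^k\|^2_{\Sigma_k^{-1}}. \tag{16}$$

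*Case (A).* The weights $w_i$ never decrease and $\|y_i-y_i^k\|\le2$. Summation by parts bounds the sum of (16) by $2s-E/2$. By Step 3 and (V4),

$$3s\le3m\delta+3\bar\rho+E/4.$$

Add (9), use convexity and $\mathcal L(x,y^k)\le P(x)$, and take the supremum over $y$. The terms in $E$ and $\bar\rho$ cancel, leaving

$$N(P(\bar x)-P(x))\le H(x)-s+3m\delta.$$

Write (11) as $H(x)\le\delta'+D\sqrt{\log_2(s/\delta)}$. Since $\log_2(s/\delta)=2L+\log_2(s\delta^3)\le2L+s\delta^3$, we have

$$H(x)\le\delta'+D\sqrt{2L}+D\delta^3s.$$

The choice $\tau_j=\sigma_i=1/R$ shows that $\Gamma(x)\le R(nR^2+m)$, so $D\delta^3\le1$. The terms in $s$ can thus be dropped. Finally $\frac L2\sqrt{6ML}\le160L^2$, and the remaining terms add up to at most $\epsilon$. This proves (13).

*Case (B).* The sum of (16) is at most $\frac12\|y\|^2-E/2$. Adding (9) and using convexity and concavity, we get

$$N\big(\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\big)\le\tfrac12\|y\|^2+H(x)-(E+\bar\rho)/4.$$

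By (12) and the inequality $a\sqrt t-t/4\le a^2$,

$$H(x)-(E+\bar\rho)/4\le\delta'+6M\big(L^2\Lambda(x)+\delta^2R^2n\big)\le10^5L^3\Lambda(x)+\epsilon. \tag{17}$$

This proves (14).

*Case (C).* The function $F^*$ is 1-strongly convex and $y^{k-1}=\nabla F(K\bar x^{k-1})$. Therefore

$$\mathcal L(\bar x^{k-1},y^k)\le P(\bar x^{k-1})-\tfrac12\|y^k-y^{k-1}\|^2.$$

Since $P(\bar x^k)=\mathcal L(\bar x^k,y^k)$ and $\alpha_k^2=\omega_{k-1}$, convexity gives

$$\omega_kP(\bar x^k)\le\omega_{k-1}P(\bar x^{k-1})+\alpha_k\mathcal L(x^k,y^k)-\tfrac12\|e^k\|^2.$$

Sum this inequality, and apply (9) and (17), which holds in this case too:

$$\omega_{N'}(P(\bar x)-P(x))\le\delta(P(0)-P(x))+10^5L^3\Lambda(x)+\epsilon.$$

From $\omega_k\ge\sqrt{\omega_{k-1}}$ we get $\omega_L\ge1/2$, and then $\omega_{L+1}\ge1$. From there on $\sqrt{\omega_k}\ge\sqrt{\omega_{k-1}}+1/3$. Hence $\omega_{N'}\ge\max(1,N^2/9)$, and (15) follows. □

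### 2.2. A randomized calibration

Increasing $h_j$ shrinks the trial point, and this could destroy the gain required in (V3). We prevent this by treating the coordinates in increasing order of magnitude and by changing each $h_j$ in small steps.

For $a=0,1,\dots,L$, in this order, repeat the following *draw* until level $a$ is finished.

1. For the current weights, put $J=\{j:|r_j(h)|\ge a\}$. Let $\mathrm T_a$ be diagonal, with entries $\delta2^a/h_j$ on $J$ and zero elsewhere. Put $B=\Sigma^{1/2}K\mathrm T_a^{1/2}$.

2. Sample a standard Gaussian vector $g\in\mathbb R^m$, and compute $v=(BB^T)^Lg$ and $z=B^Tv$. If $\|z\|^2\le\beta\|v\|^2$, the level is finished.

3. In (A), let $t_1$ be the smallest $t$ for which the blocks with $t\|v_i\|^2\ge w_i$ carry at least $1/64$ of $\|v\|^2$. Obtain $v'$ from $v$ by zeroing the blocks with $t_1\|v_i\|^2>w_i$. In (B) and (C), put $t_1=\infty$ and $v'=v$.

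4. Put $z'=B^Tv'$ and $\gamma_j=\delta2^ah_j/(ML)$. Let $t_2$ be the smallest $t$ for which the indices with $t(z_j')^2\ge\gamma_j$ carry at least half of $\|z'\|^2$.

5. Let $t=\min(t_1,t_2)$. Record the probe $\eta=\sqrt t\,\Sigma^{1/2}v'$ and add $t\|v\|^2$ to $\rho$, which starts at zero. Update
$$h_j\leftarrow h_j+\frac{h_j}L\min\Big(1,\frac{t(z_j')^2}{\gamma_j}\Big).$$
In (A), also update $w_i\leftarrow w_i+\min(w_i,t\|v_i\|^2)$.

Only weights $h_j$ with $j\in J$ change, because $z'$ vanishes outside $J$. The algorithm gives up if $z'=0$ in Step 4, or if a level is unfinished after $c_1L^3$ draws. Here $c_1$ is an absolute constant fixed below.

Call a draw *accurate* if $B=0$, or if $v\ne0$ and $\|z\|\ge\frac12\|B\|\|v\|$.

**Lemma 3.** *If all draws are accurate and all levels finish, then the calibration is valid.*

*Proof.* Consider one coordinate of (7) with two weights $h\le h'$, and let $r,r'$ be the corresponding values. The optimality conditions are

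$$q-hr\in\alpha\partial G(\xi(r)),\qquad q-h'r'\in\alpha\partial G(\xi(r')).$$

Since $\partial G$ is monotone and $\xi$ is strictly increasing, $(h'r'-hr)(r-r')\ge0$. So $r'$ lies between $r$ and $(h/h')r$, and

$$(h/h')|r|\le|r'|\le|r|. \tag{18}$$

*(V1).* When level $a$ finishes, accuracy gives $\|B\|^2\le4\beta$, that is, $K\mathrm T_aK^T\preceq4\beta\Sigma^{-1}$. Keep $\mathrm T_a$ at its value at that moment. The inequality survives later increases of $w$. If the final value of $\lfloor|r_j|\rfloor$ is $a$, then by (18) the index $j$ belonged to $J$ throughout level $a$. Since $h_j$ only increases, the final preconditioner satisfies $\mathrm T\preceq\sum_a\mathrm T_a$. It remains to note that $4\beta(L+1)\le1/32$.

*(V2).* For $j\in J$ we have $(K^T\eta)_j^2=t(z_j')^2h_j/(\delta2^a)$. The increment $\Delta h_j$ of one draw is at most $h_j$, so

$$(h_j+\Delta h_j)^2-h_j^2\le3h_j\Delta h_j\le3M(K^T\eta)_j^2.$$

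*(V3).* By minimality of $t_1$, the zeroed blocks carry less than $1/64$ of $\|v\|^2$. Thus

$$\|z-z'\|\le\|B\|\|v\|/8\le\|z\|/4. \tag{19}$$

In particular $z'\ne0$. Since $t\le t_2$, the indices with $t(z_j')^2\le\gamma_j$ carry at least half of $\|z'\|^2$. Hence

$$\sum_j\delta2^a\Delta h_j=M\sum_j\min\big(\gamma_j,t(z_j')^2\big)\ge\frac{Mt}2\|z'\|^2\ge\frac9{32}M\beta\,t\|v\|^2=18\,t\|v\|^2.$$

Suppose that $h_j$ is increased at level $a$. Its last increase in this calibration occurs at some level $a'\ge a$ and is by a factor at most $1+1/L$. By (18), the final value of $|r_j|$ is at least $a'/(1+1/L)\ge a-1$. So (6) gives $\varphi(x_j(h^+))+\delta\ge\delta2^a/4$. Each draw therefore contributes at least $\frac{18}4t\|v\|^2$ to the left side of (V3).

*(V4).* In (B) and (C), $\|\eta\|^2=t\|v\|^2$. In (A), clearly $\sum_i\Delta w_i\le t\|v\|^2$. If $v_i'\ne0$, then $t\|v_i\|^2\le w_i$, so $\|\eta_i\|^2=\Delta w_i/w_i\le1$. For every block it follows that $\|\eta_i\|^2\le\log_2(1+\Delta w_i/w_i)$. Now sum over the draws. □

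**Lemma 4.** *For a suitable $c_1$, each calibration satisfies the assumptions of Lemma 3 with probability at least $1-O(mL^4\delta)$, conditionally on the preceding run.*

*Proof.* We first bound the probability that a draw with $B\ne0$ is inaccurate. Expand $g$ in an eigenbasis of $BB^T$, and let $g_1$ belong to the top eigenvalue. If $g_1^2\ge4^{-L}\|g\|^2>0$, then at least half of $\|v\|^2$ lies on eigenvalues above $\|B\|^2/2$, and the draw is accurate. The failure probability is therefore at most

$$\Pr\big(|g_1|\le2^{-L/2}\big)+\Pr\big(\|g\|^2\ge2^L\big)\le2m\delta. \tag{20}$$

To bound the number of draws on one level, we use the potential

$$\Psi=\operatorname{tr}(BB^T)^{2L}=\mathbb E\|v\|^2.$$

By (18), the set $J$ can only shrink during a level. Each update thus multiplies $B$ on both sides by diagonal contractions, and $\Psi$ never increases. At the start of the level, $\|B\|^2\le R^22^L/\delta\le2^{3L}$. At every draw that does not finish the level, $\Psi\ge\beta^{2L}$. So the values of $\log\Psi$ at these draws lie in an interval of length $O(L^2)$.

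Call a draw *good* if it is accurate, if $\|v\|^2\ge\Psi/2$, and if

$$\|v_i\|^2\le L\,\mathbb E\|v_i\|^2,\qquad z_j^2\le L\,\mathbb Ez_j^2\qquad\text{for all }i,j.$$

Since $\mathbb E\|v\|^4\le3\Psi^2$, the Paley–Zygmund inequality gives $\Pr(\|v\|^2\ge\Psi/2)\ge1/12$. By Jensen's inequality, a nonzero centered Gaussian vector $\zeta$ satisfies $\mathbb E\exp\big(\|\zeta\|^2/(4\mathbb E\|\zeta\|^2)\big)\le\sqrt2$. Hence the displayed bounds fail with total probability at most $\sqrt2(m+n)e^{-L/4}$. Together with (20), this shows that each draw is good with conditional probability at least $1/24$.

We claim that a good draw that does not finish the level decreases $\Psi$ by at least $\Psi/(256L)$. We use the Lieb–Thirring inequality [4, Section IX.2]: for positive semidefinite $U,Z$ and an integer $\ell\ge1$,

$$\operatorname{tr}(U^{1/2}ZU^{1/2})^\ell\le\operatorname{tr}(U^\ell Z^\ell). \tag{21}$$

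Suppose first that $t=t_1$. Then $w_i$ doubles on a set $I$ of blocks with $\sum_I\|v_i\|^2\ge\|v\|^2/64$. Apply (21) with $\ell=2L$, $Z=BB^T$, and $U$ diagonal, equal to $1/2$ on $I$ and to 1 elsewhere. This change alone decreases $\Psi$ by at least

$$\frac12\sum_{i\in I}\mathbb E\|v_i\|^2\ge\frac{\|v\|^2}{128L}\ge\frac{\Psi}{256L}.$$

Suppose next that $t=t_2$. Then $h_j$ is multiplied by $1+1/L$ on a set $C$ that carries at least half of $\|z'\|^2$. By (19),

$$\|z_C\|\ge\Big(\frac3{4\sqrt2}-\frac14\Big)\|z\|\ge\frac{\|z\|}4\ge\frac{\|B\|\|v\|}8.$$

With $Z=B^TB$ we have $\mathbb Ez_j^2=(Z^{2L+1})_{jj}\le\|B\|^2(Z^{2L})_{jj}$. It follows that

$$\sum_{j\in C}(Z^{2L})_{jj}\ge\frac{\|v\|^2}{64L}.$$

Apply (21) with $U$ equal to $(1+1/L)^{-1}$ on $C$ and to 1 elsewhere. As $(1+1/L)^{-2L}\le1/2$, the decrease is again at least $\Psi/(256L)$. In both situations the remaining changes do not increase $\Psi$, which proves the claim.

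A level therefore finishes within $O(L^3)$ good draws. For a large absolute $c_1$, Chernoff's bound shows that it finishes within $c_1L^3$ draws, or meets an inaccurate draw, with probability at least $1-\delta$. A union bound over levels and draws, using (20), completes the proof. □

We can now state the main result.

**Theorem 2.** *Let $G$ be separable with $G(0)<\infty$, let $R\ge\max(1,\|K\|)$, and let $L=O(\log(mnNR/\epsilon))$ be as in Section 1.1. With probability at least $1-\epsilon$, the output of the algorithm satisfies (13) in case (A), (14) in case (B) and (15) in case (C), simultaneously for all $x\in\operatorname{dom}G\cap[-R,R]^n$ and all $y$.*

*The algorithm uses $O(N'L^5)$ products with $K$ and $K^T$ and diagonal resolvents of $G$. It also uses $O(N')$ diagonal resolvents of $F^*$ or gradients of $F$, and $O(N'L^5(m+n))$ further operations. Here $N'=N$ in (A) and (B), and $N'=N+L$ in (C).*

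*Proof.* By Lemmas 3 and 4, all $N'$ calibrations are valid except with probability $O(N'mL^4\delta)\le\epsilon$. Theorem 1 then applies. A calibration has $O(L^4)$ draws. Each draw needs $O(L)$ products, at most $2L$ resolvents and at most two sorts. □

Restarting gives linear convergence, with growth measured in the best diagonal metric. That metric may change from point to point.

**Corollary 1.** *Let $G$ be separable with $G(0)<\infty$, and let $R\ge\max(1,\|K\|)$ and $\kappa\ge1$ be given. Suppose that for every $x$ with $P(x)\le P(0)$ there is a minimizer $x^*$ of $P$ with $\|x-x^*\|_\infty\le R$ and*

$$\Gamma(x-x^*)\le\kappa\,(P(x)-\min P)\ \text{ in case (A)},\qquad\Lambda(x-x^*)\le\kappa^2(P(x)-\min P)\ \text{ in case (C)}.$$

*Put $\Delta_0=P(0)-\min P$. With probability at least $1-\epsilon$, an $\epsilon$-optimal point is found with $\kappa\cdot\operatorname{polylog}(mnR\kappa(2+\Delta_0)/\epsilon)$ products, resolvents, gradients and evaluations of $P$.*

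*Proof.* Run the algorithm $\ell=\lceil\log_2(2+2\Delta_0/\epsilon)\rceil$ times with tolerance $\epsilon'=\epsilon/(4\ell)$. Center each run, including its box, at the best point found so far. Choose $N$ equal to $\kappa$ times a large enough polylogarithmic factor. By (13) or (15), a successful run turns an error $\Delta$ into at most $\Delta/4+\epsilon'(1+\Delta)\le\Delta/2+\epsilon'$. The final error is at most $2^{-\ell}\Delta_0+2\epsilon'\le\epsilon$, and the failure probability is at most $\ell\epsilon'\le\epsilon$. □

**Remark 1.** One cannot expect to optimize the preconditioners separately for each dual comparator as well. Suppose that a method guaranteed, for all bounded $x,y$ and some $\epsilon\le1/4$,

$$\mathcal L(\bar x,y)-P(x)\le\tfrac18\inf_{\mathrm T,\Sigma}\big(\|x\|^2_{\mathrm T^{-1}}+\|y\|^2_{\Sigma^{-1}}\big)+\epsilon.$$

Take $G=0$ and $F^*(y)=\langle f,y\rangle$. When $y$ is plus or minus the $i$-th unit vector, the infimum is $2(|K||x|)_i$. Hence $|K\bar x-f|\le\frac14|K||x|+\epsilon$ entrywise, for every bounded solution of $Kx=f$. Apply this to the system

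$$Az^1=s_1b,\qquad Az^2=s_2b,\qquad s_1+s_2=1.$$

Each of the two copies vanishes in some solution, so both have residual at most $\epsilon$. Also, one of $\bar s_1,\bar s_2$ is at least $1/4$. The method would thus solve any system $Az=b$ that has a bounded solution to residual $4\epsilon$. For polynomially small $\epsilon$ this needs about as many products as there are unknowns, even with randomization [5].

### 2.3. A remark on Grothendieck's inequality

The benchmarks have a description that does not mention preconditioners. For $\ell\in\{1,2\}$, put

$$\nu_\ell(x)=\max\{\|Kz\|_\ell:\ |z_j|\le|x_j|\text{ for all }j\}.$$

**Lemma 5.** *Let the dual blocks be scalar, and let $K_G<2$ be the real Grothendieck constant. Then*

$$2\nu_1(x)\le\Gamma(x)\le2K_G\,\nu_1(x),\qquad\nu_2(x)^2\le\Lambda(x)\le\tfrac\pi2\,\nu_2(x)^2.$$

*Proof.* The lower bounds follow from $2\langle Kz,y\rangle\le\|z\|^2_{\mathrm T^{-1}}+\|y\|^2_{\Sigma^{-1}}$ and, when $\Sigma=I$, from $\|Kz\|\le\|z\|_{\mathrm T^{-1}}$.

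For the upper bounds we use the factorization forms of Grothendieck's theorem and of its "little" version [17]. For any real matrix $A$, with $U,V$ ranging over positive diagonal matrices, they state that

$$\inf\{\operatorname{tr}U+\operatorname{tr}V:\|V^{-1/2}AU^{-1/2}\|\le1\}\le2K_G\|A\|_{\infty\to1},$$

$$\inf\{\operatorname{tr}U:\|AU^{-1/2}\|\le1\}\le\tfrac\pi2\|A\|^2_{\infty\to2}.$$

If $x$ has no zero entry, take $A=K\operatorname{diag}|x|$, $\tau_j=x_j^2/U_{jj}$ and $\Sigma=V^{-1}$. The general case follows because $\Gamma$ and $\Lambda$ are monotone in $|x|$, while $\nu_1$ and $\nu_2$ are continuous. □

Consequently, for every norm $\|\cdot\|_X$ that is invariant under sign changes of the coordinates,

$$\Gamma(x)\le4\|K\|_{X\to\ell_1}\|x\|_X,\qquad\Lambda(x)\le\tfrac\pi2\|K\|^2_{X\to\ell_2}\|x\|_X^2.$$

Theorem 2 gives the corresponding rates for all these norms at once, and the algorithm is told none of them.

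Two examples show how far fixed choices can be from (4). In both we even allow the rebalancing $(\mathrm T,\Sigma)\mapsto(c\mathrm T,\Sigma/c)$ in hindsight.

First let $K=I$ and fix any admissible pair, so that $\sigma_i^{-1}\ge\tau_i$. Let $x$ be the unit vector at an index $j$ where $\tau_j$ is smallest. The expression minimized in (4) is then at least $2(\sum_i\tau_i/\tau_j)^{1/2}\ge2\sqrt n$, whereas $\Gamma(x)=2$.

Next let $K$ be the direct sum of an $n\times n$ Hadamard matrix and the scalar $n^{3/2}$, and let $x$ be the all-ones vector. Scalar steps give at least $2n^{5/2}$. Every member of the family in [18] gives at least $2n^2$. On the other hand, $\Gamma(x)\le4n^{3/2}$.

## 3. Applications

The statements below hold with the probability and cost of Theorem 2, for comparators in $[-R,R]^n$.

### 3.1. Linear programming

Consider $\min\{\langle c,x\rangle:Ax=b,\ x\ge0\}$ with any fixed scaling of the rows. This is case (B) with $K=A$ and $F^*(y)=\langle b,y\rangle$. Let $x^*$ be any optimal solution. Choosing $y=N(A\bar x-b)$ in (14) gives

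$$\langle c,\bar x-x^*\rangle+\frac N2\|A\bar x-b\|^2\le\frac{10^5L^3\Lambda(x^*)}N+\epsilon.$$

By Lemma 5, $\Lambda(x^*)\le\frac\pi2\big\||A|x^*\big\|^2$. This quantity is invariant under column scaling and involves only the columns used by $x^*$. The number and size of the other columns affect the iteration count only through $L$.

### 3.2. Sparse regression

Let $P(x)=F(Kx)+G(x)$, where $F$ has a 1-Lipschitz gradient and $G$ is separable. This covers the Lasso, nonnegative least squares and $\ell_1$-regularized logistic regression. Let $x^*$ be a minimizer with support $S$, and let $K_S$ consist of the columns in $S$. Then (15) and Lemma 5 give

$$P(\bar x)-P(x^*)=O\left(\frac{L^3\|K_S\|^2\|x^*\|^2}{N^2}\right)+\epsilon\big(1+P(0)-P(x^*)\big).$$

Up to logarithms, this is the bound that the accelerated proximal gradient method [3] would have if the inactive columns had been deleted beforehand. No incoherence or restricted eigenvalue condition is used.

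### 3.3. Total variation models

Let $D$ be a weighted discrete gradient and let $A$ be an imaging operator that is available only through products. The model

$$\min_x\ \|Dx\|_1+\lambda\|Ax-f\|_1+G(x)$$

falls under case (A), with $K$ obtained by stacking $D$ and $\lambda A$. Isotropic total variation is covered by taking one dual block per pixel. In both versions, (13) matches the objective bound of the best diagonal preconditioner up to logarithms, although the row and column sums used in [18] are not given.

## 4. Conclusion

For separable $G$ and a dual domain that is a box or a product of balls, we have shown that the objective bound of the best pair of diagonal preconditioners can be attained, up to polylogarithmic factors, without knowing the solution or the entries of the operator. For general or smooth $F$, the same holds for the best primal preconditioner once the dual one is fixed.

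The comparison is with the guarantees (3) and (4) and their accelerated analogue. We do not claim to match the observed behavior of (2) on every instance, nor its linear rates under primal-dual error bounds. The constants and logarithmic powers are large, and we have not tested the method numerically. It remains open whether randomization and the separability of $G$ are necessary, and whether case (A) can match the best pair for an arbitrary bounded dual domain.
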